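\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\AAA}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\At}{\mathit{At}}
\newcommand{\SP}{\mathit{Sp}}
\newcommand{\Pnn}{\mathit{Pnn}}
\newcommand{\act}{\mathit{act}}
\newcommand{\Tot}{\mathit{Tot}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\Ind}{\mathit{Ind}}
\newcommand{\power}{\mathit{power}}
\newcommand{\online}{\mathit{online}}
\newcommand{\modelsht}{\models_{\mathrm{ht}}}
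\newcommand{\eps}{\varepsilon}

\title{An Exact Condition for Strong Splitting of Answer Set Programs\\
with Intensionality Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Splitting Theorem of Fandinno and Lierler describes the stable models of a first-order theory through those of its parts, provided that no part defines atoms of another and a dependency graph shows no positive recursion between the parts.
We obtain the same conclusion from a strictly weaker condition, which allows such recursion.
The condition is necessary and sufficient for \emph{strong} splitting, that is, splitting that survives when each part is extended by rules in which its predicates depend only on themselves.
For finite theories with finitely many predicates, it amounts to one entailment in the logic of here-and-there.
For function-free disjunctive programs with quantifier-free intensionality statements and a universal context, deciding it is coNEXPTIME-complete, whereas ordinary splitting is undecidable.
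We also derive a test that inspects one sentence at a time and strictly improves on the dependency graph.
\end{abstract}

\section{Introduction}

In answer set programming (ASP), a search problem is described by a logic program whose stable models represent the solutions.
Large programs are computed with, and proved correct, piece by piece, and the tool that justifies this is the splitting method of Lifschitz and Turner (1994).
Its symmetric form was developed for propositional programs (Oikarinen and Janhunen 2008; Janhunen et al.\ 2009), first-order formulas (Ferraris et al.\ 2009; Babb and Lee 2012) and infinitary formulas (Harrison and Lifschitz 2016).
Fandinno and Lierler (2025) made the method sensitive to the arguments of predicates and to a context, and a tractable case of their result underlies the parametric modules of Fandinno, Lierler, and Schaub (2026).
Each of these theorems draws a dependency graph and asks that its cycles be confined to single parts.

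A graph of this kind may fail to see whether a program can be split.
Consider a power grid and a communication network, each of which works only if the other has some active node:
\begin{align}
\power(X) &\leftarrow \mathit{plant}(X) \label{r1}\\
\power(Y) &\leftarrow \power(X),\ \mathit{line}(X,Y),\ \online(Z) \label{r2}\\
\online(X) &\leftarrow \mathit{hub}(X) \label{r3}\\
\online(Y) &\leftarrow \online(X),\ \mathit{link}(X,Y),\ \power(Z). \label{r4}
\end{align}
We would like to treat (\ref{r1})--(\ref{r2}) as a definition of $\power$ and (\ref{r3})--(\ref{r4}) as a definition of $\online$.
This splitting turns out to be correct.
The theorems above do not give it, because the two predicates depend on each other, even after grounding.
If we replace $Z$ by $Y$, the predicate dependencies stay the same, but the splitting becomes incorrect.

In this paper we replace both hypotheses of the Splitting Theorem of Fandinno and Lierler (2025, Theorem~2) by a weaker condition that tells these two programs apart.
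Their hypotheses survive when each part is extended by rules in which its predicates depend only on themselves.
They therefore guarantee a robust form of splitting, which we call \emph{strong}.
Our main result, Theorem~\ref{thm:main}, gives a necessary and sufficient condition for strong splitting of arbitrary first-order theories.
It covers a theory to which the earlier theorem cannot be applied under any first-order approximator, even after any rewriting that preserves here-and-there models (Theorem~\ref{thm:strict}).
Yet for finite theories it is still a matter of first-order entailment (Theorem~\ref{thm:ht}).
No such characterization exists for ordinary splitting, which is at least as hard as true arithmetic (Theorem~\ref{thm:boundary}).

Recursion between parts has been handled before by introducing new atoms (Ji et al.\ 2015) or by changing the way modules are composed (Moura and Dam\'asio 2015).
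We keep both the parts and their composition as they are.
Vennekens, Gilis, and Denecker (2006) and Heyninck (2024) give semantic sufficient conditions for decomposing fixpoint operators.
Our approach is closer to the theory of strong equivalence (Lifschitz, Pearce, and Valverde 2001), and it uses the insight of Gebser, Lee, and Lierler (2011) that some loops are irrelevant to stability.

We first recall the earlier theorem and define strong splitting.
We then state the new theorem, for disjunctive programs and for arbitrary theories, and discuss how to verify its condition.
Proofs are collected after the references.

\section{Preliminaries}

We adopt the framework of Fandinno and Lierler (2025), with some changes in notation.

\paragraph{Here-and-there.}
Formulas over a many-sorted signature $\sigma$ are built from atoms $p(\bt)$, equalities and $\bot$ by $\wedge$, $\vee$, $\to$, $\forall$ and $\exists$, and $\neg F$ abbreviates $F\to\bot$.
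Bound variables are tacitly renamed apart.
A \emph{theory} is a set of sentences, and a finite theory is identified with its conjunction.
For an interpretation $I$, the signature $\sigma^I$ has a name $d^*$ for each domain element $d$, and $\At(I)$ is the set of atoms $p(\bd^*)$ true in $I$.

An \emph{HT-interpretation} is a pair $\langle\HH,I\rangle$ with $\HH\subseteq\At(I)$.
It satisfies ($\modelsht$) a ground atom $p(\bt)$ if $p((\bt^I)^*)\in\HH$.
Equalities are evaluated in $I$, and the clauses for $\bot,\wedge,\vee,\forall,\exists$ are the usual ones.
It satisfies $F\to G$ if $I\models F\to G$ and, in addition, it satisfies $G$ or does not satisfy $F$.
For $\XX\subseteq\At(I)$ we write
\[
I\ominus\XX \;=\; \langle \At(I)\setminus\XX,\ I\rangle .
\]
We use three standard facts: $I\ominus\XX\modelsht F$ implies $I\models F$; the converse holds for $\XX=\emptyset$; and $I\ominus\XX\modelsht\neg F$ iff $I\not\models F$.
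The set $\XX$ is \emph{unfounded} for $\Gamma$ (in $I$) if $I\ominus\XX\modelsht\Gamma$.
For models of programs this is the familiar notion (Leone, Rullo, and Scarcello 1997; Gebser et al.\ 2008).

One may admit only interpretations that give arithmetic symbols their usual meaning.
Our results and proofs are unaffected by this, except for Theorems~\ref{thm:strict}, \ref{thm:datalog} and~\ref{thm:boundary}, which refer to unrestricted interpretations.

\paragraph{Disjunctive logic programs.}
A \emph{disjunctive rule} $H\leftarrow B$ stands for the universal closure of $B\to H$.
Here $H$ is a possibly empty disjunction of atomic formulas, and $B$ is a conjunction of atomic formulas preceded by at most two negations.
A \emph{disjunctive program} is a set of such rules.

\paragraph{Intensionality statements.}
An \emph{intensionality statement} $\lambda$ assigns a formula $\lambda^p(\bX)$ to each predicate constant $p$.
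A predicate $q$ is \emph{extensional} if $\lambda^q$ is unsatisfiable, and only extensional predicates may occur in these formulas.
A model $I$ of $\Gamma$ is \emph{$\lambda$-stable} if no $\langle\HH,I\rangle$ with $\HH\neq\At(I)$ satisfies $\Gamma$ together with all sentences $\forall\bX(\neg\lambda^p(\bX)\to p(\bX)\vee\neg p(\bX))$.
Let $\At(I,\lambda)$ consist of the atoms $p(\bd^*)\in\At(I)$ with $I\models\lambda^p(\bd^*)$.
These sentences hold in $I\ominus\XX$ iff $\XX\subseteq\At(I,\lambda)$.
Hence
\begin{equation}\label{eq:stable}
\text{a model $I$ of $\Gamma$ is $\lambda$-stable iff no nonempty subset of $\At(I,\lambda)$ is unfounded for $\Gamma$.}
\end{equation}

Throughout, $\Lambda=\{\lambda_1,\dots,\lambda_n\}$ is a \emph{partition} of $\lambda$: for each $p$, the formulas $\lambda_i^p$ are mutually exclusive and their disjunction is equivalent to $\lambda^p$.
When $I$ is understood, we put $\AAA=\At(I,\lambda)$ and $\AAA_i=\At(I,\lambda_i)$.
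A \emph{decomposition} is a tuple $(\Gamma_1,\dots,\Gamma_n)$ of theories, and $\Gamma$ denotes its union.
It \emph{splits under} a theory $\Psi$, called the \emph{context}, if for every model $I$ of $\Psi$
\[
\text{$I$ is a $\lambda$-stable model of $\Gamma$}
\quad\text{iff}\quad
\text{$I$ is a $\lambda_i$-stable model of $\Gamma_i$ for all $i$.}
\]
The context is a \emph{$\lambda$-approximator} of $\Gamma$ if it holds in all $\lambda$-stable models of $\Gamma$.
In that case, splitting says that the $\lambda$-stable models of $\Gamma$ are exactly the models of $\Psi$ that are $\lambda_i$-stable models of $\Gamma_i$ for all $i$.

Let $V$ be the set of pairs $(p,i)$ with $p$ a predicate constant and $1\le i\le n$, and let $V_i$ consist of the pairs with second component $i$.
For $S\subseteq V$, let $S^p(\bX)$ be the disjunction of the formulas $\lambda_i^p(\bX)$ with $(p,i)\in S$, and let $\AAA_S=\{p(\bd^*)\in\At(I)\mid I\models S^p(\bd^*)\}$.

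\paragraph{Dependency graphs.}
An occurrence in a formula is \emph{positive}, \emph{negative} or \emph{strictly positive} if the number of implications that contain it in the antecedent is even, odd or zero, respectively.
The \emph{rules} of a theory are the strictly positive occurrences of implications in its sentences.
A formula is \emph{$\Psi$-satisfiable} if its existential closure holds in some model of $\Psi$.

For an occurrence $o$ of an atom $q(\bt)$ and new variables $\bY$, the formula $[F]_o(\bY)$ is $\bot$ if $F$ is not $\Psi$-satisfiable.
Otherwise it is $F$ if $F$ does not contain $o$.
In the remaining cases,
\begin{itemize}
\item $[q(\bt)]_o$ is $q(\bt)\wedge\bY=\bt$, and both $[\forall X G]_o$ and $[\exists X G]_o$ are $\exists X[G]_o$;
\item $[F_1\wedge F_2]_o$ is $[F_1]_o\wedge[F_2]_o$, and $[F_1\vee F_2]_o$ is $[F_k]_o$, where $F_k$ contains $o$;
\item $[F_1\to F_2]_o$ is $[F_1]_o$ if $F_1$ contains $o$, and $[F_1]_o\wedge[F_2]_o$ otherwise.
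\end{itemize}
The graph $\G_{\Lambda,\Psi}(\Gamma)$ on $V$ has an edge from $(p,i)$ to $(q,j)$ if
$[H]_o(\bZ)\wedge[B]_{o'}(\bY)\wedge\lambda_i^p(\bZ)\wedge\lambda_j^q(\bY)$
is $\Psi$-satisfiable for some rule $B\to H$ of $\Gamma$, some strictly positive occurrence $o$ of $p$ in $H$, and some positive occurrence $o'$ of $q$ in $B$ outside the scope of negation.
A theory is \emph{$\Psi$-negative} on $\lambda_i$ if $B\wedge[H]_o(\bZ)\wedge\lambda_i^p(\bZ)$ is not $\Psi$-satisfiable for any of its rules $B\to H$ and any strictly positive occurrence $o$ of a predicate $p$ in $H$.\footnote{Each sentence $F$ counts here as the rule $\top\to F$. Some such convention is needed in the earlier theorem, to exclude $\Gamma_1=\{p\}$, $\Gamma_2=\emptyset$ with $\lambda_2^p=\top$.}

There is also a ground graph.
For an occurrence $o$ of $q(\bt)$ in $F$, take all subformulas of $F$ that contain $o$, including $F$ and $q(\bt)$, together with the antecedents of the implications among them.
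Their conjunction is denoted by $\act(o)$.
If $\theta$ substitutes names for variables and $I\models\act(o)\theta$, we say that $(o,\theta)$ is \emph{active} in $I$ and \emph{yields} the atom $q(((\bt\theta)^I)^*)$.
An occurrence in the scope of negation is never active.
For a sentence $F$, the sets $\SP_I(F)$ and $\Pnn_I(F)$ consist of the atoms yielded by its strictly positive and by its positive occurrences, respectively.
The graph $\G_I(\Gamma)$ on $\AAA$ has an edge from $v$ to $w$ if $v\in\SP_I(H)$ and $w\in\Pnn_I(B)$ for some closed instance $B\to H$, over $\sigma^I$, of a rule of $\Gamma$.

We say that $\Lambda$ is \emph{separable} on one of these graphs if every infinite walk eventually stays in one $V_i$, or in one $\AAA_i$.
The result to be improved can now be stated.

\begin{quote}
\textbf{Splitting Theorem} (Fandinno and Lierler 2025, Theorem~2).
\emph{Let $\Psi$ be a $\lambda$-approximator of $\Gamma$. The decomposition splits under $\Psi$ if}
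\begin{itemize}
\item[(G1)] \emph{$\Lambda$ is separable on $\G_{\Lambda,\Psi}(\Gamma)$, and}
\item[(G2)] \emph{each $\Gamma_i$ is $\Psi$-negative on every $\lambda_j$ with $j\ne i$.}
\end{itemize}
\end{quote}

\section{Strong Splitting with Intensionality Statements}

Equivalence of programs becomes a matter of the logic of here-and-there when it is required to survive the addition of rules (Lifschitz, Pearce, and Valverde 2001), and restricting the added rules gives a range of weaker notions (Eiter and Fink 2003; Woltran 2008).
We treat splitting in the same spirit.
Arbitrary additions cannot be allowed, since they could tie the parts together.
We therefore specify within which groups of atoms the new rules may create dependencies.

A \emph{granularity} $\eps$ assigns to each pair $p,q$ of predicate constants a formula $\eps^{pq}(\bX,\bY)$, so that in every interpretation these formulas define an equivalence relation on $\AAA$.
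The \emph{cells} of $I$ are the nonempty intersections of the equivalence classes with $\AAA_1,\dots,\AAA_n$.
A \emph{section} of $\XX\subseteq\AAA$ is the intersection of $\XX$ with a union of cells.
Every set is a section of itself, and a section of a section of $\XX$ is a section of $\XX$.
Two granularities are of special interest; in both, $\eps^{pq}$ is $\bot$ for $p\neq q$.
\begin{itemize}
\item In the \emph{predicate granularity}, $\eps^{pp}$ is $\top$.
Cells correspond to vertices of $\G_{\Lambda,\Psi}(\Gamma)$, and the sections of $\XX$ are the sets $\XX\cap\AAA_S$ with $S\subseteq V$.
This granularity is meant when no other is mentioned.
\item In the \emph{atomic granularity}, $\eps^{pp}$ is $\bX=\bY$.
Cells are singletons, and all subsets are sections.
\end{itemize}

Let $\Delta_1,\dots,\Delta_n$ be theories with union $\Delta$.
They may contain new predicate constants, which are extensional in $\lambda$ and in every $\lambda_i$.
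They form a \emph{local extension} if, for every model $I$ of $\Psi$,
\begin{itemize}
\item[(L1)] every edge of $\G_I(\Delta)$ joins two atoms of the same cell, and
\item[(L2)] $\SP_I(F)\cap\AAA_j=\emptyset$ whenever $F\in\Delta_i$ and $j\neq i$.
\end{itemize}
A decomposition \emph{splits strongly} under $\Psi$ with respect to $\eps$ if $(\Gamma_1\cup\Delta_1,\dots,\Gamma_n\cup\Delta_n)$ splits under $\Psi$ for every local extension.
The empty extension is local, so strong splitting implies splitting.

For instance, let $\Pi_1$ consist of (\ref{r1})--(\ref{r2}) and $\Pi_2$ of (\ref{r3})--(\ref{r4}).
Let $\lambda_1^{\power}$ and $\lambda_2^{\online}$ be $\top$, and let all other $\lambda_i^p$ be $\bot$.
A local extension may add to $\Pi_1$ any constraints, any facts about $\power$ or the extensional predicates, and recursive rules such as
\[
\power(Y)\leftarrow \power(X),\ \mathit{cable}(X,Y),\ \mathit{not}\ \online(Y).
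\]

One local extension will turn out to stand for all.
Take a new predicate $u_p$ for each predicate $p$ of $\sigma$, with the same argument sorts.
In the \emph{test extension}, $\Delta_i^\eps$ consists of the universal closures of
\begin{gather}
\neg\neg\big(\lambda_i^p(\bX)\wedge p(\bX)\wedge\neg u_p(\bX)\big)\to p(\bX), \label{t1}\\
\neg\neg\big(\lambda_i^p(\bX)\wedge p(\bX)\wedge\lambda_i^q(\bY)\wedge u_q(\bY)\wedge\eps^{pq}(\bX,\bY)\big)\wedge q(\bY)\to p(\bX) \label{t2}
\end{gather}
for all $p$ and $q$ in $\sigma$.
It does not depend on $\Gamma$.
It adapts, cell by cell, the unary programs that Lifschitz, Pearce, and Valverde (2001) use to refute strong equivalence.

\section{Strong Splitting Theorem}

The idea is easiest to see for programs in which no part defines atoms of another.
We begin with that case and then drop all restrictions.

\subsection{Splitting Disjunctive Programs}

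Let $I$ be a model of a disjunctive program.
A set $\XX$ is unfounded iff every rule instance whose body is true in $I$ has a nonnegated body atom in $\XX$ or a true head atom outside $\XX$.
By (\ref{eq:stable}), splitting can fail if such a set is spread over several parts and is noticed by none of them.
Strong splitting amounts to the following: some part notices it by keeping only the atoms of certain predicates.
The choice of the part and of the predicates may depend on both $I$ and $\XX$.

\begin{theorem}[Strong splitting of disjunctive programs]\label{thm:programs}
Let $\Pi_1,\dots,\Pi_n$ be disjunctive programs that satisfy \textup{(G2)}, and let $\Pi$ be their union.
The following statements are equivalent:
\begin{itemize}
\item $(\Pi_1,\dots,\Pi_n)$ splits strongly under $\Psi$;
\item for every model $I$ of $\Psi\cup\Pi$ and every nonempty $\XX\subseteq\AAA$ that is unfounded for $\Pi$, there are $i$ and $S\subseteq V_i$ such that $\XX\cap\AAA_S$ is nonempty and unfounded for $\Pi_i$.
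\end{itemize}
\end{theorem}

Let us apply this to (\ref{r1})--(\ref{r4}) with the empty context.
Take a nonempty unfounded set $\XX\subseteq\AAA$.
Suppose first that $\emptyset\ne\AAA_1\subseteq\XX$.
Then $I\ominus\AAA_1$ satisfies (\ref{r1}) because $I\ominus\XX$ does, and it satisfies (\ref{r2}) because no $\power$ atom is left.
So $\AAA_1$ is unfounded for $\Pi_1$.
The case $\emptyset\ne\AAA_2\subseteq\XX$ is symmetric.
In the remaining case, removing $\XX$ changes neither the value of $\exists Z\,\power(Z)$ nor that of $\exists Z\,\online(Z)$.
Each $\XX\cap\AAA_i$ is then unfounded for $\Pi_i$, and one of these two sets is nonempty.
Hence the program splits strongly.

No approximator makes the earlier theorem applicable to this program.
The one-element interpretation in which all atoms are true is $\lambda$-stable, and it witnesses edges in both directions between $(\power,1)$ and $(\online,2)$.

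Now replace $Z$ by $Y$.
Take the domain $\{a,b\}$, let $\mathit{plant}$ and $\mathit{hub}$ be $\{a\}$, let $\mathit{line}$ and $\mathit{link}$ be $\{(a,b)\}$, and let $\power$ and $\online$ hold everywhere.
This interpretation is stable for each part, but $\{\power(b),\online(b)\}$ is unfounded for their union.
So the variant does not split.

\subsection{Splitting Arbitrary Theories}

In the general statement, the theories and the signature may be infinite, and (G2) is no longer assumed.

\begin{theorem}[Strong Splitting Theorem]\label{thm:main}
For any decomposition $(\Gamma_1,\dots,\Gamma_n)$, context $\Psi$ and granularity $\eps$, the following statements are equivalent:
\begin{itemize}
\item[\textup{(a)}] the decomposition splits strongly under $\Psi$ with respect to $\eps$;
\item[\textup{(b)}] $(\Gamma_1\cup\Delta_1^\eps,\dots,\Gamma_n\cup\Delta_n^\eps)$ splits under $\Psi$;
\item[\textup{(c)}] in every model $I$ of $\Psi\cup\Gamma$,
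\begin{itemize}
\item[\textup{(S1)}] every nonempty $\XX\subseteq\AAA$ that is unfounded for $\Gamma$ has a nonempty section that is, for some $i$, included in $\AAA_i$ and unfounded for $\Gamma_i$; and
\item[\textup{(S2)}] for each $i$, every nonempty $\XX\subseteq\AAA_i$ that is unfounded for $\Gamma_i$ has a nonempty section that is unfounded for $\Gamma$.
\end{itemize}
\end{itemize}
In particular, if \textup{(c)} holds and $\Psi$ is a $\lambda$-approximator of $\Gamma$, then the $\lambda$-stable models of $\Gamma$ are exactly the models of $\Psi$ that are $\lambda_i$-stable models of $\Gamma_i$ for all $i$.
\end{theorem}

The next proposition shows that the earlier Splitting Theorem is a special case.
Its second part does the same for the condition on ground graphs of Fandinno and Lierler (2025, Theorem~3).

\begin{proposition}\label{prop:old}
Conditions \textup{(G1)} and \textup{(G2)} imply \textup{(c)} for the predicate granularity.
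For the atomic granularity, \textup{(S1)} and \textup{(S2)} hold in every model $I$ of $\Gamma$ such that $\Lambda$ is separable on $\G_I(\Gamma)$ and $\SP_I(F)\cap\AAA_i=\emptyset$ for all $i$ and all $F\in\Gamma\setminus\Gamma_i$.
\end{proposition}

Condition (c) can be weakened further only by giving up a closure property that the earlier hypotheses have.

\begin{corollary}\label{cor:weakest}
Consider the conditions that imply splitting under $\Psi$ and remain true when the test extension for the predicate granularity is added.
The conjunction of \textup{(G1)} and \textup{(G2)} is one of them.
Condition \textup{(c)} for the predicate granularity is the weakest of them.
\end{corollary}

Fandinno and Lierler (2025) widen the scope of their theorem in two ways: by choosing a good approximator, and by first rewriting the theory without changing its HT-models.
Even together, these do not reach Theorem~\ref{thm:main}.
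Take one sort, an object constant $0$, a unary function $s$, and unary predicates $p$ and $q$.
Let $\lambda_1^p$ and $\lambda_2^q$ be $\top$, and let $\lambda_1^q$ and $\lambda_2^p$ be $\bot$.
Write $C(p)$ for $p(0)\wedge\forall X(p(X)\to p(s(X)))$ and $\Ind(p)$ for $C(p)\to\forall X\,p(X)$, and similarly for $q$.
Let
\begin{equation}\label{eq:ind}
\Gamma_1=\{\neg\neg\forall X\,p(X),\ \ \Ind(q)\to C(p)\},\qquad
\Gamma_2=\{\neg\neg\forall X\,q(X),\ \ \Ind(p)\to C(q)\}.
\end{equation}

\begin{theorem}\label{thm:strict}
Decomposition \textup{(\ref{eq:ind})} splits strongly under the empty context.
Let $\Gamma'$ be any theory with the same HT-models as $\Gamma$, and let $\Psi$ be any $\lambda$-approximator of $\Gamma'$, both over the same signature as $\Gamma$.
Then $\Lambda$ is not separable on $\G_{\Lambda,\Psi}(\Gamma')$, and for some model $I$ of $\Psi\cup\Gamma'$ it is not separable on $\G_I(\Gamma')$.
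\end{theorem}

\section{Verifying the Splitting Condition}

We give an exact test, which examines the theory as a whole, and a sufficient test, which examines one sentence at a time.

\subsection{Splitting as Entailment}

For $S\subseteq V$, let $F^S$ be obtained from $F$ by replacing each atom $p(\bt)$ with $p(\bt)\vee(\neg\neg p(\bt)\wedge\neg S^p(\bt))$.
In effect, the atoms outside $S$ become doubly negated.
When $V$ is finite, define for $W\subseteq V$
\[
\Tot_S=\bigwedge_p\forall\bX\big(\neg\neg S^p(\bX)\to p(\bX)\vee\neg p(\bX)\big),
\qquad
\Min_W(F)=\neg\neg F\wedge\bigwedge_{S\subseteq W}\big(F^S\to\Tot_S\big).
\]

\begin{theorem}\label{thm:ht}
Let $\Gamma$ be finite and let $\sigma$ have finitely many predicate constants.
The decomposition splits strongly under $\Psi$, with respect to the predicate granularity, iff
\begin{equation}\label{eq:ht}
\Min_V(\Gamma)\ \leftrightarrow\ \Min_{V_1}(\Gamma_1)\wedge\dots\wedge\Min_{V_n}(\Gamma_n)
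\end{equation}
is satisfied by every HT-interpretation $\langle\HH,I\rangle$ with $I\models\Psi$.
\end{theorem}

The size of (\ref{eq:ht}) is exponential in $|V|$.
HT-satisfaction can be expressed classically by using a second copy of each predicate (see Ferraris, Lee, and Lifschitz 2011).
So the theorem reduces strong splitting to one classical entailment from $\Psi$.
When $\Psi$ is finite and there is no built-in arithmetic, a complete first-order prover will confirm every strong splitting.
For an important class of programs the question is decidable.

\begin{theorem}\label{thm:datalog}
Let the input consist of a finite one-sorted signature whose only function constants are object constants, a partition $\Lambda$ given by quantifier-free formulas, finite disjunctive programs $\Pi_1,\dots,\Pi_n$, and a finite set $\Psi$ of universal sentences.
Deciding strong splitting under $\Psi$ with respect to the predicate granularity is coNEXPTIME-complete.
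Splitting under $\Psi$ is undecidable.
Both lower bounds hold for $n=2$ and $\Psi=\emptyset$.
\end{theorem}

Finer granularities admit fewer extensions, so they bring strong splitting closer to ordinary splitting.
The next theorem determines exactly how far one can go and still have a first-order test.

\begin{theorem}\label{thm:boundary}
Fix a finite signature $\sigma$, a finite context $\Psi$, a partition $\Lambda$ with $n\ge2$, and a granularity $\eps$.
Take as inputs the decompositions into finite theories over $\sigma$ and new extensional predicates.
\begin{itemize}
\item[\textup{(a)}] If there is a finite bound on the number of cells in models of $\Psi$, then one can compute from the input a first-order sentence that is valid iff the input splits strongly under $\Psi$ with respect to $\eps$.
\item[\textup{(b)}] Otherwise, the set of true sentences of arithmetic is many-one reducible both to this problem and to ordinary splitting under $\Psi$.
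Neither problem is then recursively enumerable.
\end{itemize}
\end{theorem}

\subsection{Guarded Dependencies}

Fandinno and Lifschitz (2023) showed that splitting fails in general if dependencies are drawn only to the strictly positive atoms of rule bodies.
Many of the other edges can nevertheless be discarded.
The \emph{guards} of an occurrence $o$ in a sentence are the consequents of the implications that contain $o$ in the antecedent.
The graph $\G_{\Lambda,\Psi}(\Gamma)$ draws edges from the atoms of the outermost guard, which is the head of a rule.
We count a dependency only when one set of vertices is able to falsify \emph{all} the guards.

For $S\subseteq V$, let $D^{-S}$ be obtained from $D$ by replacing each strictly positive occurrence of an atom $p(\bt)$ with $p(\bt)\wedge\neg S^p(\bt)$.
We write $S\Rightarrow(q,j)$ if some sentence of $\Gamma$ has a negative occurrence $o$ of an atom $q(\bt)$, with guards $D_1,\dots,D_k$, such that
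\begin{equation}\label{eq:guard}
\act(o)\wedge\lambda_j^q(\bt)\wedge\neg D_1^{-S}\wedge\dots\wedge\neg D_k^{-S}
\end{equation}
is $\Psi$-satisfiable.
The partition $\Lambda$ is \emph{weakly separable} if every nonempty $T\subseteq V$ has a nonempty subset $S$, included in one $V_i$, such that $S\Rightarrow w$ holds for no $w\in T\setminus S$.

\begin{theorem}\label{thm:guard}
If $\Lambda$ is weakly separable and $\Gamma\setminus\Gamma_i$ is $\Psi$-negative on $\lambda_i$ for each $i$, then the decomposition splits strongly under $\Psi$ with respect to the predicate granularity.
These hypotheses follow from \textup{(G1)} and \textup{(G2)}.
\end{theorem}

The second hypothesis lets the parts share sentences, as in Janhunen et al.\ (2009) and Babb and Lee (2012).

For finite $V$, weak separability can be checked by a procedure modeled on the elementary subgraphs of Gebser, Lee, and Lierler (2011).
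Start from the partition of $V$ into singleton classes.
Draw an arrow from a class $S$ to another class $S'$ if $S\Rightarrow w$ for some $w\in S'$.
Merge the classes on a cycle of arrows, and repeat until no cycle is left.

\begin{proposition}\label{prop:merge}
Let $V$ be finite.
The procedure needs at most $2|V|^2$ tests of $\Rightarrow$, and $\Lambda$ is weakly separable iff every final class is included in one $V_i$.
\end{proposition}

In the following propositional examples we identify each intensional atom with its vertex.
Take the two sentences
\[
((q\to r)\to r)\to p,\qquad\qquad p\to q
\]
from Fandinno and Lifschitz (2023), with the first defining $p$ and $r$, and the second defining $q$.
Under the empty context, the dependency graph has a cycle through $p$ and $q$.
But the guards of $q$ in the first sentence are $p$, $r$ and $r$, so $S\Rightarrow q$ requires $\{p,r\}\subseteq S$.
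The only arrows go from $\{q\}$ to $\{p\}$ and from $\{p\}$ to $\{r\}$, and Theorem~\ref{thm:guard} applies.
Replacing $r$ by $p$ gives their counterexample to splitting; all the guards are then $p$, and the cycle is correctly retained.

Disjunctive heads benefit too.
Let $a\vee b\leftarrow c$, $a\leftarrow e$ and $b\leftarrow e'$ define $a$ and $b$, let $c\leftarrow a,b$ define $c$, and let $e$ and $e'$ be extensional.
The interpretation in which all atoms are true is $\lambda$-stable, so (G1) fails for every approximator.
Under the approximator $c\to a\wedge b$, however, $S\Rightarrow c$ requires $\{a,b\}\subseteq S$.
No classes are merged, and the program splits strongly under this context.

\section{Conclusions}

We have replaced the hypotheses of the Splitting Theorem with intensionality statements by a strictly weaker condition that is necessary and sufficient for strong splitting.
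For finite theories with finitely many predicates and the predicate granularity, the condition is a first-order entailment.
Theorem provers, whose use Fandinno and Lierler (2025) proposed for their own conditions, can thus be applied to an exact test.
Our condition is not necessary for ordinary splitting, and Theorem~\ref{thm:boundary} shows that no recursively enumerable condition characterizes that property.
We have not evaluated how current provers perform on sentence (\ref{eq:ht}) or on the smaller formulas (\ref{eq:guard}).

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Babb, J.; and Lee, J. 2012. Module Theorem for the General Theory of Stable Models. \emph{Theory and Practice of Logic Programming}, 12. arXiv:1210.5222.

B\"orger, E.; Gr\"adel, E.; and Gurevich, Y. 1997. \emph{The Classical Decision Problem}. Springer.

Eiter, T.; and Fink, M. 2003. Uniform Equivalence of Logic Programs under the Stable Model Semantics. In \emph{Proc.\ ICLP}.

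Fandinno, J.; and Lierler, Y. 2025. Splitting Answer Set Programs with respect to Intensionality Statements (Extended Version). arXiv:2503.19762. Conference version in \emph{Proc.\ AAAI 2023}.

Fandinno, J.; Lierler, Y.; and Schaub, T. 2026. Parametric Modular Answer Set Programs Made Declarative. arXiv:2605.22716.

Fandinno, J.; and Lifschitz, V. 2023. Positive Dependency Graphs Revisited. \emph{Theory and Practice of Logic Programming}, 23. arXiv:2207.08579.

Ferraris, P.; Lee, J.; and Lifschitz, V. 2011. Stable Models and Circumscription. \emph{Artificial Intelligence}, 175: 236--263.

Ferraris, P.; Lee, J.; Lifschitz, V.; and Palla, R. 2009. Symmetric Splitting in the General Theory of Stable Models. In \emph{Proc.\ IJCAI}, 797--803.

Gebser, M.; Lee, J.; and Lierler, Y. 2011. On Elementary Loops of Logic Programs. \emph{Theory and Practice of Logic Programming}, 11. arXiv:1012.5847.

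Gebser, M.; Schaub, T.; Tompits, H.; and Woltran, S. 2008. Alternative Characterizations for Program Equivalence under Answer-Set Semantics Based on Unfounded Sets. In \emph{Proc.\ FoIKS}.

Harrison, A.; and Lifschitz, V. 2016. Stable Models for Infinitary Formulas with Extensional Atoms. \emph{Theory and Practice of Logic Programming}, 16: 771--786.

Heyninck, J. 2024. An Algebraic Notion of Conditional Independence, and Its Application to Knowledge Representation (full version). arXiv:2412.13712.

Janhunen, T.; Oikarinen, E.; Tompits, H.; and Woltran, S. 2009. Modularity Aspects of Disjunctive Stable Models. \emph{Journal of Artificial Intelligence Research}, 35: 813--857.

Ji, J.; Wan, H.; Huo, Z.; and Yuan, Z. 2015. Splitting a Logic Program Revisited. In \emph{Proc.\ AAAI}.

Leone, N.; Rullo, P.; and Scarcello, F. 1997. Disjunctive Stable Models: Unfounded Sets, Fixpoint Semantics, and Computation. \emph{Information and Computation}, 135: 69--112.

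Lewis, H.~R. 1980. Complexity Results for Classes of Quantificational Formulas. \emph{Journal of Computer and System Sciences}, 21: 317--353.

Lifschitz, V.; Pearce, D.; and Valverde, A. 2001. Strongly Equivalent Logic Programs. \emph{ACM Transactions on Computational Logic}, 2: 526--541.

Lifschitz, V.; and Turner, H. 1994. Splitting a Logic Program. In \emph{Proc.\ ICLP}, 23--37.

Moura, J.; and Dam\'asio, C.~V. 2015. Allowing Cyclic Dependencies in Modular Logic Programming. In \emph{Proc.\ EPIA}.

Oikarinen, E.; and Janhunen, T. 2008. Achieving Compositionality of the Stable Model Semantics for Smodels Programs. \emph{Theory and Practice of Logic Programming}, 8: 717--761.

Vennekens, J.; Gilis, D.; and Denecker, M. 2006. Splitting an Operator: Algebraic Modularity Results for Logics with Fixpoint Semantics. \emph{ACM Transactions on Computational Logic}, 7. arXiv:cs/0405002.

Woltran, S. 2008. A Common View on Strong, Uniform, and Other Notions of Equivalence in Answer-Set Programming. \emph{Theory and Practice of Logic Programming}, 8: 217--234.
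\par}

\section{Auxiliary Results on Unfounded Sets}

The first lemma traces a disagreement between two HT-interpretations to one occurrence and records what happens to its guards.
Note that if $(o,\theta)$ is active in $I$, then $I\models D\theta$ for every guard $D$ of $o$.

\begin{lemma}\label{lem:path}
Let $\YY\subseteq\XX\subseteq\At(I)$, and let $F$ be a sentence over $\sigma^I$ that is satisfied by exactly one of $I\ominus\XX$ and $I\ominus\YY$.
Then $F$ has an active pair $(o,\theta)$ that yields an atom of $\XX\setminus\YY$ and is such that $I\ominus\YY\not\modelsht D\theta$ for every guard $D$ of $o$.
The occurrence $o$ is negative if $I\ominus\XX\modelsht F$, and positive otherwise.
\end{lemma}

\begin{proof}
We use induction on the number of connectives and quantifiers.
Let $J$ be the one of the two HT-interpretations that satisfies $F$, and $J'$ the other.
Since $J\modelsht F$, we have $I\models F$.
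The sentence is neither $\bot$ nor an equality.
If it is an atom, then it denotes a member of $\XX\setminus\YY$ and $J=I\ominus\YY$, as required.

Let $F$ be a conjunction, a disjunction or a quantified sentence.
Then some conjunct, disjunct or instance $G(d^*)$ is satisfied by $J$ and not by $J'$.
Apply the induction hypothesis to it.
In the case of a quantifier, extend $\theta$ by mapping the quantified variable to $d^*$.
The guards and the polarity are unchanged, and the pair is active in $F$ because $I\models F$.

Let $F$ be $B\to D$.
Since $I\models F$, we have $J'\modelsht B$ and $J'\not\modelsht D$.
In particular $I\models B$, so a pair that is active in $B$ or in $D$ is active in $F$.
If $J\modelsht D$, apply the induction hypothesis to $D$.
Otherwise $J\not\modelsht B$, and we apply it to $B$, where the roles of $J$ and $J'$ are exchanged.
Passing from $B$ to $F$ reverses the polarity and adds the guard $D$, which neither $J$ nor $J'$ satisfies.
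\end{proof}

The next three lemmas have counterparts in Fandinno and Lierler (2025), and the first and third go back to Ferraris et al.\ (2009) and Harrison and Lifschitz (2016).
We include short proofs.

\begin{lemma}\label{lem:closed}
\textup{(a)} If $I\models F$, $\XX\subseteq\At(I)$ and $\SP_I(F)\cap\XX=\emptyset$, then $\XX$ is unfounded for $F$.

\textup{(b)} Let $\YY\subseteq\XX\subseteq\AAA$.
If $\XX$ is unfounded for $\Gamma$ and $\G_I(\Gamma)$ has no edge from $\YY$ to $\XX\setminus\YY$, then $\YY$ is unfounded for $\Gamma$.
\end{lemma}

\begin{proof}
(a) Otherwise Lemma~\ref{lem:path} applies with $\YY=\emptyset$.
The guards of the resulting pair would be both true and false in $I$, so there are none.
The occurrence is thus strictly positive and yields an atom of $\XX$, a contradiction.

(b) Otherwise Lemma~\ref{lem:path} gives a negative occurrence $o$ in a sentence of $\Gamma$ and an active pair $(o,\theta)$ that yields some $w\in\XX\setminus\YY$.
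The outermost implication $B\to H$ with $o$ in its antecedent is a rule.
As $o$ is positive in $B$, we have $w\in\Pnn_I(B\theta)$.
The guard $H\theta$ holds in $I$ and fails in $I\ominus\YY$, so by (a) the set $\SP_I(H\theta)$ contains some $v\in\YY$.
Then there is an edge from $v$ to $w$.
\end{proof}

\begin{lemma}\label{lem:project}
Let $I\models\Psi$.

\textup{(a)} If $\G_I(\Gamma)$ has an edge from a $p$-atom of $\AAA_i$ to a $q$-atom of $\AAA_j$, then $\G_{\Lambda,\Psi}(\Gamma)$ has an edge from $(p,i)$ to $(q,j)$.

\textup{(b)} If $\{F\}$ is $\Psi$-negative on $\lambda_i$, then $\SP_I(F)\cap\AAA_i=\emptyset$.
\end{lemma}

\begin{proof}
Let $(o,\theta)$ be active in a formula $G$ and yield an atom with arguments $\bd^*$.
The construction of $[G]_o$ visits only the subformulas containing $o$, the other conjuncts of the conjunctions among them, and the antecedents of the implications among them.
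All of these are true in $I$ under $\theta$, so none is replaced by $\bot$.
By induction on $G$, with $\theta$ supplying the witnesses for quantifiers, $I\models[G]_o(\bd^*)\theta$.
For (a), apply this to the head and the body of the rule that produces the edge.
For (b), apply it to the head of $\top\to F$.
\end{proof}

\begin{lemma}\label{lem:sink}
If $\Lambda$ is separable on one of the two graphs, then every nonempty set $T$ of vertices has a nonempty subset $S$, included in one part, with no edge from $S$ to $T\setminus S$.
\end{lemma}

\begin{proof}
Work in the subgraph induced by $T$.
If every vertex could reach a vertex of another part, we could concatenate such paths into a walk that changes part infinitely often.
So some vertex reaches only vertices of its own part.
Let $S$ consist of this vertex and those it reaches.
\end{proof}

\section{Proof of the Strong Splitting Theorem}

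Expanding an interpretation to new extensional predicates does not change the sets $\AAA_i$, the cells, or the subsets of $\AAA$ that are unfounded for a theory over $\sigma$.
Also, every set is a section of itself and sections of sections are sections.
Therefore (S1) and (S2) together are equivalent to the following statement about $I$.
\begin{itemize}
\item[($\ast$)] A set $\ZZ\subseteq\AAA$ has a nonempty section unfounded for $\Gamma$ iff, for some $i$, it has a nonempty section included in $\AAA_i$ and unfounded for $\Gamma_i$.
\end{itemize}

\begin{lemma}\label{lem:test}
The test extension is local, and its sentences are classically valid.
For $\ZZ\subseteq\AAA$, let $I_\ZZ$ be the expansion of $I$ in which $u_p(\bd^*)$ holds iff $p(\bd^*)\in\ZZ$.
A set $\XX\subseteq\AAA$ is unfounded for $\Delta_i^\eps$ in $I_\ZZ$ iff $\XX\cap\AAA_i$ is a section of $\ZZ$.
\end{lemma}

\begin{proof}
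The antecedents of (\ref{t1}) and (\ref{t2}) classically imply $p(\bX)\wedge\lambda_i^p(\bX)$.
This gives validity and (L2).
The only occurrence in an antecedent that can be active is the final conjunct $q(\bY)$ of (\ref{t2}).
When it is active, $p(\bX)$ and $q(\bY)$ denote equivalent atoms of $\AAA_i$.
This gives (L1).

The sentences (\ref{t1}) hold in $I_\ZZ\ominus\XX$ iff $\XX\cap\AAA_i\subseteq\ZZ$.
The sentences (\ref{t2}) hold there iff, for each $v\in\XX\cap\AAA_i$, all atoms of $\ZZ$ in the cell of $v$ belong to $\XX$.
Together these conditions say that $\XX\cap\AAA_i$ is a section of $\ZZ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) implies (b), since the test extension is local.

\emph{(b) implies (c).}
Let $I\models\Psi\cup\Gamma$ and $\ZZ\subseteq\AAA$.
By Lemma~\ref{lem:test}, the subsets of $\AAA$ that are unfounded in $I_\ZZ$ for $\Delta^\eps=\bigcup_i\Delta_i^\eps$ are the sections of $\ZZ$.
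By (\ref{eq:stable}), $I_\ZZ$ fails to be a $\lambda$-stable model of $\Gamma\cup\Delta^\eps$ iff $\ZZ$ has a nonempty section unfounded for $\Gamma$.
Likewise, it fails to be a $\lambda_i$-stable model of $\Gamma_i\cup\Delta_i^\eps$ iff $\ZZ$ has a nonempty section included in $\AAA_i$ and unfounded for $\Gamma_i$.
So (b) gives ($\ast$).

\emph{(c) implies (a).}
Take a local extension and a model $I$ of $\Psi$.
If $I\not\models\Gamma\cup\Delta$, both sides of the required equivalence are false.
So assume $I\models\Gamma\cup\Delta$.
By (L1) and Lemma~\ref{lem:closed}(b), if a subset of $\AAA$ is unfounded for $\Delta$, then so are all its sections.

Suppose that $I$ is not a $\lambda$-stable model of $\Gamma\cup\Delta$, and take a nonempty $\XX\subseteq\AAA$ unfounded for this theory.
By (S1), it has a nonempty section $\YY\subseteq\AAA_i$ unfounded for $\Gamma_i$.
This section is also unfounded for $\Delta$.
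Hence $I$ is not a $\lambda_i$-stable model of $\Gamma_i\cup\Delta_i$.

Conversely, let a nonempty $\XX\subseteq\AAA_i$ be unfounded for $\Gamma_i\cup\Delta_i$.
By (L2) and Lemma~\ref{lem:closed}(a), it is unfounded for each $\Delta_j$ with $j\ne i$, and hence for $\Delta$.
By (S2), it has a nonempty section unfounded for $\Gamma$, and this section is unfounded for $\Delta$ as well.
Hence $I$ is not a $\lambda$-stable model of $\Gamma\cup\Delta$.

The last claim of the theorem follows by taking the empty extension.
\end{proof}

\begin{lemma}\label{lem:neg}
Let $I\models\Gamma$.
If $\SP_I(F)\cap\AAA_i=\emptyset$ for all $i$ and all $F\in\Gamma\setminus\Gamma_i$, then \textup{(S2)} holds in $I$.
This is the case if $I\models\Psi$ and each $\Gamma\setminus\Gamma_i$ is $\Psi$-negative on $\lambda_i$, which in turn follows from \textup{(G2)}.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:closed}(a), a subset of $\AAA_i$ that is unfounded for $\Gamma_i$ is itself unfounded for $\Gamma$.
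The second claim follows from Lemma~\ref{lem:project}(b), and each sentence of $\Gamma\setminus\Gamma_i$ belongs to some $\Gamma_j$ with $j\neq i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:programs}]
The second statement is (S1) for the predicate granularity, and (S2) holds by Lemma~\ref{lem:neg}.
Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
In both cases (S2) holds by Lemma~\ref{lem:neg}.
Let a nonempty $\XX\subseteq\AAA$ be unfounded for $\Gamma$.
By Lemma~\ref{lem:closed}(b), it suffices to find a nonempty section $\YY$, included in one $\AAA_i$, with no edge of $\G_I(\Gamma)$ from $\YY$ to $\XX\setminus\YY$.
In the second case, Lemma~\ref{lem:sink} provides it directly.
In the first case, apply Lemma~\ref{lem:sink} to $T=\{v\in V\mid\XX\cap\AAA_{\{v\}}\neq\emptyset\}$ and put $\YY=\XX\cap\AAA_S$.
By Lemma~\ref{lem:project}(a), an edge from $\YY$ to $\XX\setminus\YY$ would give an edge from $S$ to $T\setminus S$.
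\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weakest}]
Conditions (G1) and (G2) imply splitting by Proposition~\ref{prop:old} and Theorem~\ref{thm:main}.
The antecedents of (\ref{t1}) and (\ref{t2}) imply $\lambda_i^p(\bX)$, so (G2) is preserved.
The doubly negated conjunct of (\ref{t2}) also implies $\lambda_i^q(\bY)$, and it is unsatisfiable for $p\ne q$.
So all new edges are self-loops.
Deleting the self-loops from an infinite walk leaves either an infinite walk of the old graph or a finite walk, and in the latter case the original walk is eventually constant.
Hence (G1) is preserved.

Condition (c) is preserved because it is equivalent to (a) and a union of local extensions is local.
Finally, any condition of the kind considered implies (b), and hence (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
The models of $\Gamma$ are the interpretations in which $p$ and $q$ hold everywhere.
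In such a model, call a subset of $\AAA_1$ a \emph{gap} if it is nonempty and unfounded for $C(p)$, and define gaps in $\AAA_2$ in the same way by $C(q)$.
Write $\XX_i=\XX\cap\AAA_i$.
Then $I\ominus\XX\modelsht C(p)$ iff $\XX_1$ is empty or a gap, and $I\ominus\XX\modelsht\Ind(q)$ iff $\XX_2$ is not a gap.
So $\XX$ is unfounded for $\Gamma_1$ iff $\XX_1$ is empty or one of $\XX_1,\XX_2$ is a gap.
By symmetry,
\begin{equation}\label{eq:gap}
\text{a nonempty $\XX$ is unfounded for $\Gamma$ iff $\XX_1$ or $\XX_2$ is a gap.}
\end{equation}
Condition (S1) holds because a gap $\XX_i$ is a section of $\XX$ and is unfounded for $\Gamma$.
Condition (S2) holds because a nonempty subset of $\AAA_i$ that is unfounded for $\Gamma_i$ is a gap.

The model of $\Gamma$ on the natural numbers, with zero and successor, has no gaps.
It is therefore a $\lambda$-stable model of $\Gamma'$ and satisfies $\Psi$.
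Let $I$ be a proper elementary extension of it, so that $I\models\Psi\cup\Gamma'$.
The $q$-atoms with nonstandard arguments form a gap $\ZZ$.
No singleton is a gap, since every element of $I$ is either zero or the successor of a different element.

Take any $v\in\AAA_1$.
By (\ref{eq:gap}), which also holds for $\Gamma'$, the set $\{v\}\cup\ZZ$ is unfounded for $\Gamma'$ and $\{v\}$ is not.
By Lemma~\ref{lem:closed}(b), $\G_I(\Gamma')$ has an edge from $v$ into $\AAA_2$.
Symmetrically, every atom of $\AAA_2$ has an edge into $\AAA_1$.
So there is an infinite walk that alternates between the parts, and Lemma~\ref{lem:project}(a) maps it to such a walk of $\G_{\Lambda,\Psi}(\Gamma')$.
\end{proof}

\section{Proofs on Splitting as Entailment}

\begin{proof}[Proof of Theorem~\ref{thm:ht}]
Let $\ZZ\subseteq\At(I)$.
For every sentence $F$ over $\sigma^I$,
\[
I\ominus\ZZ\modelsht F^S\quad\text{iff}\quad I\ominus(\ZZ\cap\AAA_S)\modelsht F .
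\]
For an atom, both sides say that it is true in $I$ and lies outside $\ZZ$ or outside $\AAA_S$.
The induction steps are immediate; the step for implication uses that $F^S$ is classically equivalent to $F$.

The sentence $\Tot_S$ is classically valid, and it holds in $I\ominus\ZZ$ iff $\ZZ\cap\AAA_S=\emptyset$.
Thus $I\ominus\ZZ\modelsht\Min_W(F)$ iff $I\models F$ and no nonempty set $\ZZ\cap\AAA_S$ with $S\subseteq W$ is unfounded for $F$.

For fixed $I$, equivalence (\ref{eq:ht}) holds in all $I\ominus\ZZ$ iff its two sides hold for the same sets $\ZZ$; the classical clause for implication is the case $\ZZ=\emptyset$.
If $I\not\models\Gamma$, both sides fail for all $\ZZ$.
If $I\models\Gamma$, both sides depend only on $\ZZ\cap\AAA$, and their agreement for all $\ZZ$ is ($\ast$).
Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:datalog}]
\emph{Upper bound.}
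Suppose that $\XX$ violates (S1) or (S2) in a model $I$ of $\Psi\cup\Pi$.
Collect one arbitrary element, the values of the object constants, and the arguments of one atom of $\XX$.
For each $S\subseteq V$ and each $j$ such that $\XX\cap\AAA_S$ is not unfounded for $\Pi_j$, add the values of the variables in one rule instance of $\Pi_j$ that fails in $I\ominus(\XX\cap\AAA_S)$.
This gives at most exponentially many elements.
Let $I'$ and $\XX'$ be the restrictions of $I$ and $\XX$ to them.

Restriction does not change the classical or the HT-value of a quantifier-free formula on the retained elements.
Hence $I'\models\Psi\cup\Pi$, the sets $\AAA_S$ of $I'$ are the restrictions of those of $I$, and $\XX'$ is unfounded for every $\Pi_j$ for which $\XX$ is.
By construction $\XX'$ is nonempty.
If the section of $\XX'$ given by $S$ is nonempty, then so is $\XX\cap\AAA_S$.
If it is unfounded for $\Pi_j$, then so is $\XX\cap\AAA_S$, because a failing instance would have been retained.
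Sections included in $\AAA_i$ are given by sets $S\subseteq V_i$.
It follows that $\XX'$ violates the same condition in $I'$.
Such a pair $(I',\XX')$ can be guessed and checked in exponential time.

\emph{Lower bound.}
Satisfiability of function-free sentences with prefix $\exists^*\forall^*$ is NEXPTIME-complete (Lewis 1980).
Using new object constants, and new predicates for subformulas, such a sentence is converted in polynomial time into an equisatisfiable set of clauses.
Write these as rules with empty heads over extensional predicates.
Let $\Pi_1$ consist of these rules and $a\leftarrow b$, and let $\Pi_2=\{b\leftarrow a\}$, where $a$ and $b$ are new and $\lambda_1^a=\lambda_2^b=\top$.
If the clauses are unsatisfiable, (c) holds vacuously.
Otherwise expand a model of them by making $a$ and $b$ true.
Then $\{a,b\}$ violates (S1).

\emph{Undecidability.}
Satisfiability of relational sentences $\forall\bX\exists\bY M$ with $M$ quantifier-free is undecidable (see B\"orger, Gr\"adel, and Gurevich 1997).
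Repeat the previous construction with the clauses of $r(\bX,\bY)\to M$, where $r$ is a new extensional predicate.
Add to $\Pi_1$ the rules $h(\bX)\leftarrow r(\bX,\bY)$ and $\bot\leftarrow\mathit{not}\ h(\bX)$, where $h$ is new and $\lambda_1^h=\top$.

If the sentence is unsatisfiable, every model of $\Pi_1$ has a tuple $\bd$ for which $\exists\bY r(\bd^*,\bY)$ is false.
Then $\{h(\bd^*)\}$ is unfounded for $\Pi_1$, and for $\Pi$ if the model satisfies $\Pi$.
So $\Pi_1$ has no $\lambda_1$-stable model, $\Pi$ has no $\lambda$-stable model, and the decomposition splits.
If the sentence has a model, interpret $r$ by $M$, let $h$ hold everywhere, and make $a$ and $b$ true.
The result is stable for both parts, while $\{a,b\}$ is unfounded for $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
(a) Let $m$ be the bound, and represent $\XX$ by new predicate constants.
A union of cells is determined by a list $q_1(\bY_1),\dots,q_k(\bY_k)$ of at most $m$ atoms of $\AAA$.
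Membership in the corresponding section of $\XX$ is first-order definable, with parameters $\bY_1,\dots,\bY_k$, from $\eps$ and $\Lambda$.
There are finitely many lists of predicates $q_1,\dots,q_k$, and the parameters can be quantified.
That a definable set is unfounded for a finite theory is expressed by transcribing the recursive definition of $\modelsht$.
So one can compute a sentence $\chi$ stating that $\XX$ violates neither (S1) nor (S2).
Condition (c) holds iff $\Psi\wedge\Gamma\to\chi$ is valid.

(b) Since $V$ is finite, there is a pair $(p,i)$ for which the number of cells containing a $p$-atom of $\AAA_i$ is unbounded over the models of $\Psi$.
Having at least $k$ such cells is a first-order property.
By compactness, some model $I_0$ of $\Psi$ has infinitely many.

Take new extensional predicates $N$, $\mathit{Zero}$, $\mathit{Succ}$, $\mathit{Add}$ and $\mathit{Mul}$, whose arguments are argument tuples of $p$.
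Given a sentence $\alpha$ of arithmetic, let $\varphi_\alpha$ state that
\begin{itemize}
\item the tuples in $N$ give $p$-atoms of $\AAA_i$ that lie in pairwise distinct cells, and
\item the other four predicates are the graphs of a constant and of operations on $N$ that make it a model of Robinson arithmetic and of $\neg\alpha$.
\end{itemize}
Call a model of $\varphi_\alpha$ \emph{standard} if every tuple in $N$ is reached from zero by finitely many successor steps.
The structure on $N$ is then isomorphic to the natural numbers, so $\alpha$ is false.
Conversely, if $\alpha$ is false, then $I_0$ has a standard expansion.
Thus $\alpha$ is true iff $\Psi\cup\{\varphi_\alpha\}$ has no standard model.

Let $\Theta$ consist of $\neg\neg\varphi_\alpha$, of $\forall\bX(\neg\neg(p(\bX)\wedge\neg N(\bX))\to p(\bX))$, and of $\forall\bX(\neg\neg q(\bX)\to q(\bX))$ for all predicates $q\neq p$ of $\sigma$.
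Put
\begin{gather*}
P_0=\forall\bX(\mathit{Zero}(\bX)\to p(\bX)),\qquad
P_1=\forall\bX\bY(p(\bX)\wedge\mathit{Succ}(\bX,\bY)\to p(\bY)),\\
\Gamma_i=\Theta\cup\{\exists\bX(N(\bX)\wedge p(\bX))\to P_0\wedge P_1\},\qquad
\Gamma_j=\Theta\cup\{P_0\}\quad(j\ne i).
\end{gather*}
The models of $\Gamma$ are those of $\varphi_\alpha$.
In such a model, let $\NN\subseteq\AAA_i$ be the set of $p$-atoms with arguments in $N$.
Call a subset of $\NN$ \emph{inductive} if its arguments include zero and are closed under successor.
A set $\XX\subseteq\AAA$ is unfounded for $\Theta$ iff $\XX\subseteq\NN$.
Such a set is unfounded for $\Gamma_i$ iff $\NN\setminus\XX$ is empty or inductive.
Since $n\geq2$, it is unfounded for $\Gamma$ iff $\NN\setminus\XX$ is inductive.

So (S1) always holds, with $\XX$ as its own section, and only $\XX=\NN$ can violate (S2).
All subsets of $\NN$ are sections of $\NN$.
Hence (S2) holds iff $\NN$ has a proper inductive subset, that is, iff the model is not standard.
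By Theorem~\ref{thm:main}, the decomposition splits strongly iff $\alpha$ is true.

Finally, $\Gamma_i$ has no $\lambda_i$-stable model, because $\NN$ is unfounded for it, and the $\lambda$-stable models of $\Gamma$ are exactly the standard ones.
So the decomposition also splits in the ordinary sense iff $\alpha$ is true.
\end{proof}

\section{Proofs on Guarded Dependencies}

\begin{lemma}\label{lem:guard}
Let $D$ be a sentence over $\sigma^I$ and let $S\subseteq V$.

\textup{(a)} If $I\models D^{-S}$ and $\YY\subseteq\AAA_S$, then $I\ominus\YY\modelsht D$.

\textup{(b)} If $I\models D$ and $I\not\models D^{-S}$, then $\SP_I(D)\cap\AAA_S\neq\emptyset$.
\end{lemma}

\begin{proof}
Both parts are proved by induction on $D$.
For an atom, $I\models D^{-S}$ says that it denotes a member of $\At(I)\setminus\AAA_S$, and both claims follow.
Equalities and $\bot$ are unchanged.
The transformation commutes with $\wedge$, $\vee$ and the quantifiers, so these cases follow from the induction hypothesis.

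Let $D$ be $B\to H$, so that $D^{-S}$ is $B\to H^{-S}$.
For (a), if $I\not\models B$, then $I\ominus\YY\not\modelsht B$ and $I\models D$, so $I\ominus\YY\modelsht D$.
Otherwise $I\models H^{-S}$, so $I\ominus\YY$ satisfies $H$ and hence $D$.
For (b), we have $I\models B$, $I\models H$ and $I\not\models H^{-S}$.
So $\SP_I(D)=\SP_I(H)$, and this set meets $\AAA_S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guard}]
Let $I\models\Psi\cup\Gamma$.
Condition (S2) holds by Lemma~\ref{lem:neg}.
For (S1), let a nonempty $\XX\subseteq\AAA$ be unfounded for $\Gamma$.
Apply weak separability to $T=\{v\in V\mid\XX\cap\AAA_{\{v\}}\ne\emptyset\}$ to obtain $S\subseteq V_i$.
Then $\YY=\XX\cap\AAA_S$ is a nonempty section included in $\AAA_i$.

Suppose that $\YY$ is not unfounded for some $F\in\Gamma$.
Lemma~\ref{lem:path} gives a negative occurrence $o$ of an atom $q(\bt)$ in $F$ and an active pair $(o,\theta)$ that yields a member of $\XX\setminus\YY$.
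This member lies in some $\AAA_j$, and $(q,j)\in T\setminus S$.
Each guard $D\theta$ fails in $I\ominus\YY$, so $I\models\neg D^{-S}\theta$ by Lemma~\ref{lem:guard}(a).
Thus $I$ satisfies (\ref{eq:guard}) under $\theta$ and $S\Rightarrow(q,j)$, contrary to the choice of $S$.
So (S1) holds, and Theorem~\ref{thm:main} applies.

Now assume (G1) and (G2).
The negativity hypothesis was derived in Lemma~\ref{lem:neg}.
By Lemma~\ref{lem:sink}, it remains to show that $S\Rightarrow(q,j)$ implies that $\G_{\Lambda,\Psi}(\Gamma)$ has an edge from a vertex of $S$ to $(q,j)$.
Let a model $I$ of $\Psi$ satisfy (\ref{eq:guard}) under $\theta$, and let $B\to H$ be the outermost implication with $o$ in its antecedent.
It is a rule, and $(o,\theta)$ yields a $q$-atom in $\Pnn_I(B\theta)\cap\AAA_j$.
Since $H$ is a guard, $\SP_I(H\theta)$ meets $\AAA_S$ by Lemma~\ref{lem:guard}(b).
This gives an edge of $\G_I(\Gamma)$, and Lemma~\ref{lem:project}(a) gives the required edge.
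\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
At most $2|V|$ classes are ever formed, and each is tested against at most $|V|$ vertices.
If $S\subseteq S'$, then $D^{-S'}$ classically implies $D^{-S}$, because only positive occurrences are modified.
So $S\Rightarrow w$ implies $S'\Rightarrow w$.

Suppose that every final class is included in one $V_i$, and let $T\ne\emptyset$.
The final arrows form no cycle, so among the classes meeting $T$ there is one, $K$, with no arrow to another such class.
By monotonicity, $S=T\cap K$ is as required by weak separability.

For the converse, we show that every class $K$ formed by the procedure has the following property: for each nonempty proper subset $S$ of $K$ there is $w\in K\setminus S$ with $S\Rightarrow w$.
This is vacuous for singletons.
Let $K$ result from merging a cycle $K_1,\dots,K_m$.
If some $S\cap K_l$ is a nonempty proper subset of $K_l$, use the property of $K_l$ and monotonicity.
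Otherwise $S$ is a union of some, but not all, of the $K_l$.
An arrow of the cycle then leaves $S$, and monotonicity applies again.
Now apply weak separability with a final class $K$ as $T$.
The property forces $S=K$, so $K$ is included in one $V_i$.
\end{proof}

\end{document}
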